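# Bounding Manipulation in Markets with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints can be imposed on a Fisher market through taxes and subsidies. These respond to what buyers report, so buyers can lie in order to move them. We determine the worst-case total gain from doing so. With $m$ items and $K$ linear constraints, the buyers' gains from misreporting sum to at most the combined budget of the $m+K$ richest buyers, and this bound is attained. Per buyer parity constraints do not count toward $K$. The result holds at every profile of concave homogeneous valuations, with no prior, no finite type space and no regularity assumption. If budgets are equal and lying costs $\varepsilon$ in log utility, then in every equilibrium of the reporting game at most $3(m+K)/\varepsilon^2$ buyers lie in expectation, however many buyers there are. The bound on gains also holds in the long run when taxes are learned online. Finally, we show that the standard fairness constraints differ sharply in which buyers they allow to manipulate.

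## 1 Introduction

A price that responds to demand can be moved by the people who pay it. The same is true of a tax or subsidy that is adjusted until a fairness target is met. A buyer who appears reluctant to purchase protected items may be paid more to take them.

Peysakhovich, Kroer and Usunier (2022), henceforth PKU, showed that taxes and subsidies can implement linear constraints in a Fisher market, and gave an online algorithm, OPIC, for finding them. They proved that three families of fairness constraints are strategy-proof in the large (SPL). If reports are drawn independently, with full support, from a fixed finite set of types, then the expected gain from lying is $O(n^{-1/2+\varepsilon})$ with $n$ buyers. They also remarked that individual exposure floors should destroy this property.

This leaves open what happens in the market a designer actually faces. Its buyers may all be different, its constraints may treat them differently, and its participants may know a great deal about one another. No guarantee for every buyer is possible in this generality. We will see a buyer with a vanishing share of every item who nearly doubles her utility by lying.

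Our main result is that such buyers must be few. Measure each buyer's gain from her best misreport in money. With $m$ items and $K$ constraints,

$$\text{sum of all buyers' gains}\ \le\ \text{sum of the } m+K \text{ largest budgets.}$$

The inequality holds in every market and cannot be improved. With equal budgets the average relative gain is at most $(m+K)/n$. Thus any system of $o(n)$ items and constraints is almost strategy-proof for almost every buyer, whatever the constraints say. Per buyer parity constraints are not counted in $K$, even if every buyer has one.

Small unilateral gains do not by themselves rule out equilibria in which everybody lies. We show that a small cost of lying does rule them out: it bounds the expected number of liars by a quantity independent of $n$. We then show that a buyer who steers OPIC over many rounds obeys the same bound as in the one-shot market.

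Last, we return to the constraints studied by PKU. With linear valuations, per item parity and aggregate floors limit every buyer's gain to her share of her group's purchases. Per buyer parity does not. Individual floors can let every buyer nearly double her utility.

## 2 Related Work

The classical results on incentives in large markets are limit theorems that rely on replication or on continuity of equilibrium prices (Roberts and Postlewaite, 1976; Jackson and Manelli, 1997). Azevedo and Budish (2019) derive SPL from envy-freeness for finitely many independently drawn types, and PKU apply their theorem. Al-Najjar and Smorodinsky (2000) bound the number of pivotal players under independent signals. Our main bound uses neither randomness nor envy-freeness.

The worst-case literature bounds the *incentive ratio*, the factor by which a single buyer can raise her utility. For several classes of unconstrained Fisher markets the tight bound is 2 (Chen et al., 2011, 2012; Bei et al., 2023). We recover the factor 2 under arbitrary linear constraints. Our contribution is the bound on the sum over buyers, which to our knowledge is new even without constraints.

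Nguyen (2026) also seeks guarantees that hold at every profile under constraints. For ordinal random assignment, he identifies supply constraints under which large capacities make truth-telling optimal, and others under which some agent can always manipulate. We work with cardinal valuations, allow all linear constraints, and bound how widespread manipulation can be.

Cole and Tao (2016) prove that Nash equilibria of large Fisher markets are nearly efficient under gross substitutes. With complements they can be very inefficient (Brânzei et al., 2017), and parity constraints create complements. Cole et al. (2013) obtain exact truthfulness by discarding up to a $1-1/e$ fraction of each bundle. We leave the market mechanism unchanged.

Our first step adds two revealed preference inequalities. This is standard, and Shen et al. (2021) use its Nash welfare form to bound the externalities of diversity constraints. The idea that individual influences sum to a dimension comes from leverage scores in regression (Hoaglin and Welsch, 1978) and appears in leave-one-out analyses of learning (Koren and Levy, 2015). The matrix inequality that gives our exact constant, Lemma 2, appears to be new.

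## 3 Fisher Markets

There are $n$ buyers and $m$ divisible items, each in unit supply. Buyer $i$ has a budget $B_i>0$ and a valuation $v_i:\mathbb R^m_+\to\mathbb R_+$ that is continuous, concave and homogeneous of degree one. If she receives $x_i$ and keeps money $\delta_i\ge0$, her utility is $u_i(x_i,\delta_i)=v_i(x_i)+\delta_i$. We write $B(S)=\sum_{i\in S}B_i$ and $B_{\max}=\max_i B_i$.

The designer imposes constraints $Ax=\sum_i A_ix_i\le b$, some rows of which may be equalities. A **parity row** is an equality with right-hand side zero that involves only one buyer. An example is $\sum_{j\in J}x_{ij}=\alpha\sum_{j\in J'}x_{ij}$ for two groups of items $J,J'$. Let $K$ be the number of all other rows, and put

$$d=m+K.$$

Let $\Lambda$ be the set of multiplier vectors that are nonnegative on the inequality rows. Given base prices $p\ge0$ and $\lambda\in\Lambda$, buyer $i$ faces the prices $\pi_i=p+A_i^\top\lambda$. The second term is her tax or subsidy.

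An **outcome** is a tuple $(x,\delta,p,\lambda)$ such that:

1. for every $i$, we have $x_i,\delta_i,\pi_i\ge0$ and $\pi_i\cdot x_i+\delta_i=B_i$;
2. for every $j$, we have $\sum_i x_{ij}\le1$, with equality if $p_j>0$;
3. the constraints hold and $\lambda\cdot(Ax-b)=0$.

A buyer **optimizes** in an outcome if her pair $(x_i,\delta_i)$ maximizes her utility among those she can afford. An **equilibrium** is an outcome in which everyone optimizes. PKU obtain such equilibria from the constrained program of Eisenberg and Gale (1959). Our bounds apply to every equilibrium, however it is found.

The upper bounds in Theorems 1–3 also hold when leftover money has no value. In that case set $\delta\equiv0$ throughout and assume that no valuation is identically zero.

### 3.1 Gains from Misreporting

Fix an equilibrium $(x,\delta,p,\lambda)$ for the true valuations. A **deviation** by buyer $i$ is an outcome $(x',\delta',p',\lambda')$ in which every other buyer optimizes. This covers every misreport of her valuation, under every rule for selecting equilibria. It also covers withholding part of her budget. Write

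$$r_k=\frac{u_k(x'_k,\delta'_k)}{u_k(x_k,\delta_k)}.$$

The **gain** of buyer $i$ is $g_i=\sup B_i(r_i-1)$, taken over her deviations. By homogeneity, this is the extra budget she would need at the truthful prices to do as well as by lying. Her relative gain is $g_i/B_i$.

## 4 Manipulating Market Outcomes

We compare two outcomes by pricing each buyer's holdings in one at the prices of the other. Let

$$a_k=\frac{\pi'_k\cdot x_k+\delta_k}{B_k},\qquad c_k=\frac{\pi_k\cdot x'_k+\delta'_k}{B_k},\qquad t_k=a_k-1=\frac{(\pi'_k-\pi_k)\cdot x_k}{B_k}.$$

For $t>-1$ define the convex function

$$\varphi(t)=\frac{t^2}{1+t}=(1+t)+\frac1{1+t}-2.$$

**Lemma 1.** *For any two outcomes, $\sum_k B_k(c_k+a_k-2)\le0$. If $k$ optimizes in the first, then $r_k\le c_k$. If $k$ optimizes in the second, then $u_k(x_k,\delta_k)\le a_k\,u_k(x'_k,\delta'_k)$. If she optimizes in both, then $a_k>0$ and*

$$c_k+a_k-2\ \ge\ \max\{\varphi(t_k),\ \varphi(r_k-1)\}.$$

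In particular, all equilibria give the same utilities. For a deviation by $i$, the lemma gives

$$B_i(r_i-1)\ \le\ -B_it_i-\sum_{k\ne i}B_k\varphi(t_k).\tag{1}$$

The first term is what $i$ saves because her old bundle has become cheaper. The second charges her for every change, up or down, in the cost of anyone else's bundle.

Let $\Gamma_i$ be the supremum of the right side of (1) over all $p'\ge0$ and $\lambda'\in\Lambda$ with $t_i\ge-1$ and $t_k>-1$ for $k\ne i$. Then $g_i\le\Gamma_i\le B_i$, so nobody can more than double her utility.

A buyer gains a lot only if some price change singles her out. There are only $d$ prices that matter, and the next lemma turns this into a bound.

**Lemma 2.** *Let $M$ be a real square matrix with $M_{ii}\ge-1$ and $M_{ki}>-1$ for $k\ne i$. Then*

$$\sum_i\Big(-M_{ii}-\sum_{k\ne i}\varphi(M_{ki})\Big)\ \le\ \operatorname{rank}M.$$

**Theorem 1.** *Order the budgets as $B_{(1)}\ge\dots\ge B_{(n)}$. In every equilibrium of every market,*

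$$\sum_{i=1}^n g_i\ \le\ \sum_{i=1}^n\Gamma_i\ \le\ B_{(1)}+\dots+B_{(\min\{n,\,m+K\})}.$$

*For every $m\ge1$, every $K\ge0$ and any $n\ge m+K$ budgets, there is a market with linear valuations in which equality holds.*

All proofs are in the Appendix. For Theorem 1 we place the price change preferred by buyer $i$ in column $i$ of a matrix. This matrix has rank at most $d$. We apply Lemma 2 to the buyers above each budget level and integrate over levels.

**Corollary 1.** *With equal budgets, the average relative gain is at most $d/n$, and at most $d/\varepsilon$ buyers have relative gain $\varepsilon$ or more. With any budgets, partition the buyers into coalitions. Define the gain of a coalition $S$ as the supremum of $\sum_{i\in S}B_i(r_i-1)$ over outcomes in which everyone outside $S$ optimizes. These gains sum to at most the combined budget of the $d$ richest coalitions.*

Homogeneity matters here. Suppose instead that each of $n$ buyers wants only slightly more than $1/n$ of a single item. Any one of them can then make the price collapse by asking for a little less (cf. Ausubel et al., 2014), so a single price can be manipulated by everybody.

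The designer can also tell which buyers to worry about. The number $\Gamma_i$ is the value of a concave program in observed quantities, and no valuations enter it. Let $\ell_i$ be the leverage score of buyer $i$: the $i$-th diagonal entry of the orthogonal projection onto the column space of the matrix with rows $(x_k,A_kx_k)$.

**Proposition 1.** *(a) With unit budgets, $\Gamma_i\le2\ell_i$.*

*(b) Suppose there are no constraints, all prices are positive, and every buyer other than $i$ spends her whole budget. Then there are valuations for which the observed outcome is an equilibrium and $g_i=\Gamma_i$.*

Theorem 1 is informative when buyers outnumber items and constraints. When they do not, similar competitors can play the same role. Say that two buyers are *treated alike* if they have the same parity requirements and the same coefficients in all other rows.

**Proposition 2.** *Let $N$ be a set of other buyers who are treated like $i$ and satisfy $v_k/(1+\varepsilon)\le v_i\le(1+\varepsilon)v_k$. Then, for any $m$ and $K$,*

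$$\frac{g_i}{B_i}\ \le\ 2\varepsilon+\frac{B_i}{B_i+B(N)}.$$

In the finite-type model of PKU, a buyer has $\Omega(n)$ exact copies except with exponentially small probability. Her expected relative gain is therefore $O(1/n)$, even if she sees all other reports before choosing her own.

### 4.1 When Every Buyer Is Strategic

Bad equilibria of the reporting game can survive in large markets. Suppose budgets are equal, leftover money has no value, half of the buyers want only item 1, and the other half want only item 2. If everyone reports $\min\{x_{i1},x_{i2}\}$, each buyer gets half her truthful utility. No unilateral change helps, since the others always buy a fraction $(n-1)/n$ of both items. But these buyers also gain nothing from their lies. We show that this is a general phenomenon.

Fix a mechanism that selects an equilibrium for each profile of reported valuations. Given true and reported profiles, let $U_i$ be the true utility that $i$ receives. Let $\widehat U_i$ be her utility if she alone switches to the truth. Her *advantage* is $\alpha_i=\max\{0,\,U_i/\widehat U_i-1\}$. Let $S$ be the set of buyers who lie.

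**Theorem 2.** *(a) For all true and reported profiles, $\sum_iB_i\alpha_i^2\le3dB_{\max}$.*

*(b) Let $\varepsilon>0$. Consider any joint distribution of true and reported profiles such that $\mathbb E\log(U_i/\widehat U_i)\ge\varepsilon\Pr[i\in S]$ for every $i$. Let $r_k$ be the ratio of $U_k$ to buyer $k$'s utility when everyone is truthful. Then*

$$\mathbb E\,B(S)\le\frac{3dB_{\max}}{\varepsilon^2},\qquad \mathbb E\sum_{k\notin S}B_k\,\varphi(r_k-1)\le\frac{6dB_{\max}}{\varepsilon^2}.$$

Suppose each buyer maximizes expected log utility and pays $\varepsilon$ whenever she lies. The hypothesis of (b) says only that nobody would prefer to be truthful always. It therefore holds in every pure, mixed, Bayesian or coarse correlated equilibrium, for every prior.

With equal budgets, at most $3d/\varepsilon^2$ buyers lie in expectation. The expected number of other buyers whose utility moves by a factor of more than $1+\eta$ is at most $6d/(\varepsilon^2\varphi(\eta))$. Neither bound depends on $n$.

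## 5 Manipulating Online Price Interventions

OPIC does not ask for valuations. In round $\tau$ it posts $\lambda^\tau$, and the market reaches a tuple $(x^\tau,\delta^\tau,p^\tau,\lambda^\tau)$ that satisfies conditions 1 and 2. The constraints may be violated in that round. With step size $\gamma$, the designer then sets

$$\lambda^{\tau+1}=\operatorname{Proj}_\Lambda\big(\lambda^\tau+\gamma(Ax^\tau-b)\big).$$

A patient buyer might suppress her demand until the subsidy is large and then buy heavily. Learning algorithms are often exploitable by patient opponents (Deng et al., 2019). Here the same bound $\Gamma_i$ applies.

Fix a truthful equilibrium with multipliers $\lambda$. Let $r_k^\tau$ be the ratio of buyer $k$'s utility in round $\tau$ to her utility in that equilibrium. Let $C$ bound $\|Ay-b\|_2$ over allocations $y$ within supply, and put

$$R=\frac{\|\lambda^1-\lambda\|_2^2}{2\gamma}+\frac{\gamma TC^2}{2}.$$

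**Theorem 3.** *Suppose that in each of $T$ rounds every buyer other than $i$ optimizes, while $i$ follows an arbitrary strategy. Then*

$$\frac1T\sum_{\tau=1}^TB_i(r_i^\tau-1)\ \le\ \Gamma_i+\frac RT.$$

*If $i$ also optimizes in every round, then $\frac1T\sum_\tau\sum_kB_k\varphi(r_k^\tau-1)\le R/T$.*

With $\gamma=T^{-1/2}$ we have $R/T\to0$. The second statement then shows that truthful play earns the equilibrium utility on average. Hence the long-run gains over truthful play obey Theorem 1. This remains true when parity rows are themselves enforced only through OPIC.

## 6 Market Fairness Constraints

Theorem 1 limits the total gain. We now ask who can receive it under particular constraints. Valuations are linear in this section.

### 6.1 Per Item Parity and Aggregate Floors

Per item parity requires each of certain items to be divided between two groups of buyers in a fixed ratio. An aggregate floor requires a group of buyers to receive a minimum total of certain items. In both cases all members of a group have the same matrix $A_i$.

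Let $G$ be the set of buyers $k$ with $A_k=A_i$. Let $s_{ij}=x_{ij}/\sum_{k\in G}x_{kj}$ be buyer $i$'s share of her group's purchases of item $j$, with $0/0=0$.

**Proposition 3.** *With linear valuations, $g_i\le\sum_j\pi_{ij}x_{ij}\,s_{ij}$.*

A buyer who accounts for at most $1\%$ of her group's purchases of each item can therefore gain at most $1\%$. The numbers of items and constraints play no role.

### 6.2 Per Buyer Parity

Per buyer parity adds nothing to $d$, so the total gain is at most the sum of the $m$ largest budgets. However, it makes buyers purchase items in combination, and market shares then stop being a guide.

**Proposition 4.** *For every integer $L\ge2$ there is a market with four items, linear valuations and unit budgets, in which all buyers face the same parity requirement and there are no other constraints, with the following property. Some buyer receives at most $1/L$ of every item and has $g_i\ge1-1/L$.*

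In the example, most buyers of the unpopular items take them only to satisfy parity. One small buyer who values those items determines their price.

### 6.3 Individual Floors

A floor for a single buyer adds one to $K$. The next result confirms PKU's remark about such floors in the strongest possible form.

**Proposition 5.** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there is a market with one item and $n$ identical unit-budget buyers, each with her own floor, in which $g_i\ge1-\varepsilon$ for every $i$.*

### 6.4 Summary of Fairness Constraints

| Constraint | Added to $d$ | Does a small share imply a small gain? |
|---|---|---|
| Per item parity | One per constrained item | Yes, for shares within the group |
| Aggregate floor | One | Yes, for shares within the group |
| Per buyer parity | Zero | No, but few buyers can gain much |
| Individual floors | One per floor | No, and all buyers may gain |

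## 7 Conclusion and Future Directions

Each item and each constraint adds at most one buyer's budget to the total gain from manipulating a Fisher market. A designer can therefore bound the incentive cost of a fairness policy by counting its constraints, and can identify the possible manipulators from observed purchases.

These results concern incentives only. The examples of PKU in which a constraint harms its intended beneficiaries are unaffected. We also do not know whether the factor $\varepsilon^{-2}$ in Theorem 2 is necessary. Finally, in markets with far more items than buyers, it would be useful to have a single measure of competition that includes Propositions 2 and 3 and also accounts for buyers who narrowly lose an item.

## Appendix: Proof of Results

### A.1 Comparing Two Outcomes

**Proof of Lemma 1.** For later use, assume at first that the second tuple satisfies only conditions 1 and 2. By condition 1,

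$$\sum_kB_k(c_k+a_k-2)=\sum_k(\pi_k-\pi'_k)\cdot(x'_k-x_k)=(p-p')\cdot\sum_k(x'_k-x_k)+(\lambda-\lambda')\cdot(Ax'-Ax).$$

Condition 2 gives $p\cdot\sum_kx'_k\le p\cdot\mathbf 1=p\cdot\sum_kx_k$, and likewise with the two tuples exchanged. So the first term on the right is nonpositive. Condition 3 for the first tuple gives $(\lambda-\lambda')\cdot(b-Ax)=-\lambda'\cdot(b-Ax)\le0$. Hence

$$\sum_kB_k(c_k+a_k-2)\ \le\ (\lambda-\lambda')\cdot(Ax'-b).\tag{2}$$

If the second tuple also satisfies condition 3, the right side equals $\lambda\cdot(Ax'-b)\le0$.

Suppose $k$ optimizes at some prices and obtains utility $u$, which is positive. Any pair of a bundle and money that costs $cB_k$ at those prices has utility at most $cu$. For $c>0$ this follows by scaling the pair by $1/c$. For $c=0$ it holds because every multiple of the pair is affordable. This proves the two statements about optimizing buyers.

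If both statements apply, then $c_k\ge r_k\ge1/a_k$. So $c_k+a_k$ is at least $a_k+1/a_k$ and at least $r_k+1/r_k$. ∎

### A.2 The Rank Inequality

For $w\le1$ put $\psi(w)=(1-\sqrt{1-w})^2$. For $t>-1$, the AM–GM inequality gives

$$wt-\varphi(t)=2-w-(1-w)(1+t)-\frac1{1+t}\ \le\ 2-w-2\sqrt{1-w}=\psi(w).\tag{3}$$

The function $\psi$ increases on $[0,1]$. For $|w|\le1$ we have $\psi(w)\le\psi(|w|)\le w^2$.

**Lemma 3.** *Let $h,h'\in[0,1]$ and $q\ge0$ satisfy $hh'\ge q^2$ and $(1-h)(1-h')\ge q^2$. Then $q\le1/2$ and*

$$\psi\big((2-h)q\big)+\psi\big((2-h')q\big)\le2q^2.$$

**Proof.** Multiplying the hypotheses gives $q^4\le1/16$. Assume $q>0$, since the other case is trivial. Lowering $h'$ to $q^2/h$ preserves the hypotheses and does not decrease the left side. So we may assume $hh'=q^2$, and then $2q\le h+h'\le1$.

Put
$$c=1-2q,\qquad e=1-q,\qquad D=q(h+h'-2q),\qquad y=\sqrt{c+hq},\qquad y'=\sqrt{c+h'q}.$$
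Then $0\le D\le cq$ and $e^2=c+q^2$. Expanding gives

$$y^2+y'^2=2e^2+D,\qquad (yy')^2=e^4+cD.$$

The claim is $(1-y)^2+(1-y')^2\le2q^2$. By the first identity this is equivalent to $y+y'\ge2e+D/2$. After squaring, it is equivalent to

$$yy'\ \ge\ e^2+\frac{cD}2+\frac{D^2}8.$$

Since $D\le cq$, the right side is at most $e^2+\kappa cD$, where $\kappa=\frac12+\frac q8$. Now $2\kappa e^2=(1+q/4)(1-q)^2\le1-q$ and $\kappa^2cD\le q$. Therefore

$$(e^2+\kappa cD)^2=e^4+cD\,(2\kappa e^2+\kappa^2cD)\ \le\ e^4+cD=(yy')^2.\qquad∎$$

**Proof of Lemma 2.** Let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $M$. Write $h_i=P_{ii}$. Then

$$\sum_i(1-h_i)=\operatorname{rank}M,\qquad\sum_{k\ne i}P_{ik}^2=h_i(1-h_i).$$

Both $P$ and $I-P$ are positive semidefinite. So Lemma 3 applies to $h_i$, $h_k$ and $|P_{ik}|$ for every $k\ne i$. In particular $(2-h_i)|P_{ik}|\le1$.

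Since $PM=0$, we may add $(2-h_i)\sum_kP_{ik}M_{ki}=0$ to the $i$-th summand. Using $M_{ii}\ge-1$ and (3),

$$\begin{aligned}-M_{ii}-\sum_{k\ne i}\varphi(M_{ki})&=-(1-h_i)^2M_{ii}+\sum_{k\ne i}\big[(2-h_i)P_{ik}M_{ki}-\varphi(M_{ki})\big]\\&\le(1-h_i)^2+\sum_{k\ne i}\psi\big((2-h_i)|P_{ik}|\big).\end{aligned}\tag{4}$$

Sum over $i$, and apply Lemma 3 to each unordered pair $\{i,k\}$. The total is at most

$$\sum_i(1-h_i)^2+\sum_i\sum_{k\ne i}P_{ik}^2=\sum_i\big[(1-h_i)^2+h_i(1-h_i)\big]=\operatorname{rank}M.\qquad∎$$

### A.3 Total Gains

**Proof of Theorem 1.** For each $i$ choose any $(p^i,\lambda^i)$ that is admissible in the definition of $\Gamma_i$. Let $M_{ki}$ be the resulting value of $t_k$, so that

$$M_{ki}=\frac1{B_k}\,(x_k,\ A_kx_k)\cdot(p^i-p,\ \lambda^i-\lambda).$$

The vector $A_kx_k$ vanishes in every parity row. Indeed, such a row either does not involve $k$, or involves only $k$ and is satisfied with right-hand side zero. Hence $\operatorname{rank}M\le d$.

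Let $N_s=\{k:B_k>s\}$ and write $B_k=\int_0^\infty\mathbf 1[k\in N_s]\,ds$. Dropping the nonpositive terms with $i\notin N_s$ gives

$$\sum_i\Big(-B_iM_{ii}-\sum_{k\ne i}B_k\varphi(M_{ki})\Big)\le\int_0^\infty\sum_{i\in N_s}\Big(-M_{ii}-\sum_{k\in N_s\setminus\{i\}}\varphi(M_{ki})\Big)ds.$$

By Lemma 2 for the principal submatrix on $N_s$, the integrand is at most $\min\{|N_s|,d\}$. The integral of this quantity is the sum of the $\min\{n,d\}$ largest budgets. Taking the supremum separately for each $i$ proves the upper bound.

For equality, take the $d$ richest buyers. Let $m-1$ of them each want a different one of the first $m-1$ items. Let the other $K+1$ want only the last item, and impose $K$ equalities that fix the shares of $K$ of these buyers at $1/(K+1)$. Choose linear values so that each buyer's item, or share of an item, is worth $B_i$ to her. All remaining buyers value nothing.

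There is an equilibrium in which each of the $d$ buyers faces a price equal to her value, spends her budget and has utility $B_i$. Any one of them has a deviation with the same allocation in which her price is zero. If her share is fixed, we change her multiplier. Otherwise we set the base price of her item to zero and adjust any multipliers so that its other buyers face their old prices. Her utility becomes $2B_i$, so $g_i=B_i$. This deviation is an equilibrium for the report $v_i=0$, and small positive reports approach it. ∎

**Proof of Corollary 1.** The first statement is immediate. For a coalition $S$ put $t_S=\sum_{k\in S}B_kt_k/B(S)$. By Lemma 1 and Jensen's inequality, the gain from a deviation by $S$ is at most

$$-B(S)t_S-\sum_{S'\ne S}B(S')\varphi(t_{S'}),$$

where $S'$ ranges over the other coalitions. The numbers $t_S$ are linear functions of the same $d$ price changes. So the preceding proof applies with coalitions in place of buyers. ∎

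**Proof of Proposition 1.** (a) Inequality (4) holds for any orthogonal projection $P$ that annihilates the vector $(t_k)_k$. Take $P$ to be the identity minus the projection that defines the leverage scores, so that $h_i=1-\ell_i$. Since $\psi(w)\le w^2$,

$$\Gamma_i\le\ell_i^2+(1+\ell_i)^2\ell_i(1-\ell_i)=\ell_i(1+2\ell_i-\ell_i^2-\ell_i^3)\le2\ell_i.$$

(b) Sums over $k$ below exclude $i$. Put $\beta=\sum_kB_k$. All items are sold, and $a_k=p'\cdot x_k/B_k$. Therefore

$$\Gamma_i=p\cdot x_i+2\beta-\min_{p'\ge0}F(p'),\qquad F(p')=p'\cdot\mathbf 1+\sum_k\frac{B_k}{a_k}.$$

The minimum is attained, because $F$ is coercive and lower semicontinuous. At a minimizer $p'$ we have $\sum_kx_{kj}/a_k^2\le1$, with equality if $p'_j>0$. It follows that $p'\cdot\mathbf 1=\sum_kB_k/a_k=F(p')/2$.

Give each $k\ne i$ the bundle $x'_k=x_k/a_k$, which costs $B_k$ at $p'$. By Cauchy–Schwarz,

$$\sum_kx'_{kj}\le\Big(\sum_kx_{kj}\Big)^{1/2}\Big(\sum_kx_{kj}/a_k^2\Big)^{1/2}\le1.$$

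Give $i$ everything that remains. She pays $p'\cdot\mathbf 1-\beta\le F(p)/2-\beta=p\cdot x_i/2$, which is within her budget.

Let $v_i(y)=p\cdot y$. For $k\ne i$ let $v_k(y)=V\min_{j:x_{kj}>0}y_j/x_{kj}$, where $V\ge B_k\max\{1,a_k\}$ for all $k$. The observed outcome is then an equilibrium in which $i$ has utility $B_i$. The new outcome is an equilibrium when she reports $y\mapsto p'\cdot y$. Her true utility in it is

$$\Big(p\cdot x_i+\beta-\sum_k\frac{B_k}{a_k}\Big)+\big(B_i-p'\cdot\mathbf 1+\beta\big)=B_i+\Gamma_i.\qquad∎$$

For Propositions 2 and 3 we use a consequence of (3). For $s\in[0,1)$ and $t>-1$,

$$-st-(1-s)\varphi(t)\ \le\ (1-s)\,\psi\Big(\frac{-s}{1-s}\Big)=(1-\sqrt{1-s})^2\ \le\ s^2.\tag{5}$$

For $s=1$ and $t\ge-1$, the same bound holds with the $\varphi$ term omitted.

**Proof of Proposition 2.** Assume $N$ is nonempty, since otherwise the claim is $g_i\le B_i$. Fix a deviation by $i$, and let $k\in N$. The truthful bundles $x_i$ and $x_k$ satisfy the common parity requirements. So each of them costs the same to both buyers, in either outcome.

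Buyer $i$ could have bought $(B_i/B_k)(x_k,\delta_k)$ at the truthful prices. Hence $u_k(x_k,\delta_k)/B_k\le(1+\varepsilon)\,u_i(x_i,\delta_i)/B_i$. After the deviation, the pair $(x_i,\delta_i)$ costs buyer $k$ the amount $a_iB_i$ and gives her utility at least $u_i(x_i,\delta_i)/(1+\varepsilon)$. As she optimizes, $a_i>0$ and $r_k\ge1/w$, where $w=(1+\varepsilon)^2a_i$.

If $w\ge1$, then (1) gives $r_i-1\le1-a_i\le2\varepsilon$. If $w<1$, then $1-a_i\le2\varepsilon+1-w$ and $\varphi(r_k-1)\ge\varphi(1/w-1)=\varphi(w-1)$. Lemma 1 then gives

$$B_i(r_i-1)\le2\varepsilon B_i+B_i(1-w)-B(N)\varphi(w-1).$$

Apply (5) with $s=B_i/(B_i+B(N))$ and $t=w-1$. The last two terms sum to at most $(B_i+B(N))s^2=B_is$. ∎

### A.4 Strategic Equilibria

**Proof of Theorem 2.** (a) Take the outcome at the reported profile as the first outcome in Lemma 1. For each $i$ with $\alpha_i>0$, take as the second the outcome in which $i$ alone switches to the truth, and write $t_{ki}$ for the resulting $t_k$.

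Buyer $i$ optimizes her true utility in the second outcome. So $U_i\le(1+t_{ii})\widehat U_i$, which gives $\alpha_i\le t_{ii}$. Every other buyer optimizes her reported utility in both outcomes. Using only $c_i\ge0$, Lemma 1 gives

$$\sum_{k\ne i}B_k\varphi(t_{ki})\le B_i(1-t_{ii}).$$

Put $\beta_k=B_k/B_{\max}\le1$ and $M_{ki}=\beta_kt_{ki}$, with both indices restricted to buyers of positive advantage. As in Theorem 1, $\operatorname{rank}M\le d$. Since $\beta_k\varphi(t_{ki})=M_{ki}^2/(\beta_k+M_{ki})\ge\varphi(M_{ki})$, we obtain

$$\sum_{k\ne i}\varphi(M_{ki})\le\beta_i-M_{ii}.$$

It follows that $0<M_{ii}\le\beta_i\le1$. For $k\ne i$ it follows that $\varphi(M_{ki})\le1$, so $M_{ki}<2$ and $M_{ki}^2\le3\varphi(M_{ki})$. Therefore

$$\sum_kM_{ki}^2\le M_{ii}+3(\beta_i-M_{ii})\le3\beta_i.$$

Let $M'$ be $M$ with column $i$ multiplied by $\alpha_i$, and let $Z=\sum_i\beta_i\alpha_i^2$. Then $\operatorname{tr}M'\ge Z$ and $\|M'\|_F^2\le3Z$. Let $Q$ be the orthogonal projection onto the column space of $M'$. By Cauchy–Schwarz,

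$$Z^2\le(\operatorname{tr}QM')^2\le\|Q\|_F^2\,\|M'\|_F^2\le3dZ.$$

Hence $Z\le3d$.

(b) A truthful buyer has $\alpha_i=0$, and $\log(U_i/\widehat U_i)\le\alpha_i$ always. So

$$\varepsilon\Pr[i\in S]\le\mathbb E\,\alpha_i\le\big(\mathbb E\,\alpha_i^2\cdot\Pr[i\in S]\big)^{1/2}.$$

Thus $\Pr[i\in S]\le\mathbb E\,\alpha_i^2/\varepsilon^2$. Multiplying by $B_i$, summing and using (a) gives the first bound.

For the second, apply Lemma 1 to the truthful equilibrium and the realized outcome. Buyers outside $S$ optimize in both, and buyers in $S$ have $c_k+a_k-2\ge-2$. Hence $\sum_{k\notin S}B_k\varphi(r_k-1)\le2B(S)$. ∎

### A.5 OPIC

**Proof of Theorem 3.** Let $z^\tau=Ax^\tau-b$. Compare the truthful equilibrium with round $\tau$, using (2) in place of the first statement of Lemma 1. The pair $(p^\tau,\lambda^\tau)$ is admissible in the definition of $\Gamma_i$, so

$$B_i(r_i^\tau-1)\le\Gamma_i+(\lambda-\lambda^\tau)\cdot z^\tau.$$

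If all buyers optimize, the same comparison gives $\sum_kB_k\varphi(r_k^\tau-1)\le(\lambda-\lambda^\tau)\cdot z^\tau$.

We finish with the usual gradient argument (Zinkevich, 2003), which holds for every sequence $z^\tau$. Projection onto $\Lambda$ is nonexpansive, so

$$\|\lambda^{\tau+1}-\lambda\|_2^2\le\|\lambda^\tau-\lambda\|_2^2-2\gamma(\lambda-\lambda^\tau)\cdot z^\tau+\gamma^2C^2.$$

Summing over $\tau$ gives $\sum_\tau(\lambda-\lambda^\tau)\cdot z^\tau\le R$, and both claims follow. ∎

### A.6 Specific Constraints

**Proof of Proposition 3.** Fix a deviation by $i$. Write $\pi$ and $\pi'$ for the common prices of the buyers in $G$. Let $y_{kj}=\pi_jx_{kj}$ be the truthful spending of $k$ on $j$. Sums over $j$ below run over items with $\pi_j>0$, and for these we put $\theta_j=\pi'_j/\pi_j-1$.

Take $k\in G\setminus\{i\}$, and let $\rho_k=u_k(x_k,\delta_k)/B_k$. By linearity, $v_{kj}=\rho_k\pi_j$ whenever $y_{kj}>0$, and $\rho_k=1$ if $\delta_k>0$. She values every item with $y_{kj}>0$ and still optimizes after the deviation, so $\theta_j>-1$ for these items. She could spend the same amounts $y_{kj}$ at the new prices and keep $\delta_k$. Together with $\pi'\ge0$, this gives

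$$B_kr_k\ge\delta_k+\sum_j\frac{y_{kj}}{1+\theta_j},\qquad B_ka_k\ge\delta_k+\sum_jy_{kj}(1+\theta_j),$$

where terms with $y_{kj}=0$ are omitted. Since $c_k\ge r_k$, we get $B_k(c_k+a_k-2)\ge\sum_jy_{kj}\varphi(\theta_j)$.

For $i$ we have $B_it_i\ge\sum_jy_{ij}\theta_j$. Buyers outside $G$ contribute nonnegative terms in Lemma 1. With $Y_j=\sum_{k\in G}y_{kj}$, that lemma and (5) give

$$B_i(r_i-1)\le\sum_{j:Y_j>0}Y_j\big[-s_{ij}\theta_j-(1-s_{ij})\varphi(\theta_j)\big]\le\sum_jY_js_{ij}^2=\sum_jy_{ij}s_{ij}.\qquad∎$$

**Proof of Proposition 4.** Every buyer must satisfy $x_{k1}+x_{k2}=x_{k3}+x_{k4}$. Her feasible bundles are therefore combinations of *pairs*, each consisting of one unit of item 1 or 2 and one unit of item 3 or 4. It suffices to check that each buyer chooses optimally among pairs and money at the base prices. Linear programming duality then supplies a multiplier for her parity row that supports the same choice at nonnegative prices.

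Let $n=2L^2+L+1$ and $q=n/(2L+2)$. The buyers are as follows, with all unlisted values equal to zero.

| Buyers | Values | Pair purchased |
|---|---|---|
| $L^2$ buyers | $n$ for item 1 | $(1,4)$ |
| $L^2$ buyers | $n$ for item 3 | $(2,3)$ |
| $L$ buyers | $n$ for each of items 1 and 3 | $(1,3)$ |
| Buyer $i$ | $q$ for each of items 2 and 4 | $(2,4)$ |

Set $p_1=p_3=Lq$ and $p_2=p_4=q$, and let $w=(L+1)/n$. Each listed pair maximizes its buyers' value per dollar, and that ratio is at least 1. When all budgets are spent, the four rows of the table buy $1-w$, $1-w$, $w$ and $w$ pairs. All items clear, so this is an equilibrium. Buyer $i$ has utility 1 and holds $w\le1/L$ of items 2 and 4.

Now let $i$ report zero values. Set $p'_1=p'_3=(n-1)/2$ and $p'_2=p'_4=0$, and let $w'=1/(2L+1)$. The first three rows still optimize by buying their listed pairs, in amounts $1-w'$, $1-w'$ and $w'$. Buyer $i$ receives the remaining $w'$ pairs for free and keeps her budget. Her gain is

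$$2qw'=\frac{n}{(L+1)(2L+1)}=1-\frac{2L}{(L+1)(2L+1)}\ \ge\ 1-\frac1L.\qquad∎$$

**Proof of Proposition 5.** Let every buyer value the item at $n$ and have the floor $x_i\ge f=(1-\varepsilon)/n$. In the truthful equilibrium the price is $n$ and there are no subsidies. Each buyer receives $1/n$ and has utility 1.

Suppose $i$ reports value zero. Set the base price to $(n-1)/(1-f)$, which is at most $n$, and subsidize $i$ by the same amount. Each other buyer spends her budget and receives $(1-f)/(n-1)\ge f$. Buyer $i$ receives exactly $f$ for free. This is an equilibrium for the reported values, and her true utility is $1+nf=2-\varepsilon$. ∎
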